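# Strategic Parameters in Two-Phase Recommenders: How Much Better is Probabilistic than Deterministic?

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-phase recommender predicts several user responses and merges them into a ranking score through a strategic parameter. Ding et al. observed that a distribution over this parameter can beat every single value of it. We ask how large this gain can be when predictions are exact and ties are negligible. For the power score of their experiments, with $d$ metrics whose predictions each span a ratio $R$, the worst-case gain is exactly
$$\frac{R+d-1}{d\,R^{1/d}}$$
whenever $d\le 1/\theta_R$, where $\theta_R=\frac1{\ln R}-\frac1{R-1}$. Past this threshold, the worst-case gain lies within 2% of Specht's ratio. It equals that ratio if and only if $\theta_R$ is the value of a zero-one matrix game with $d$ columns. For almost every $R$, the difference is $\exp(-d^{1+o(1)})$. We also determine the dimension-free worst-case gain of every additive score. Only the weighted sum never gains from randomization.

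## 1 Introduction

Take a recommender that serves each request in two phases. It first predicts $d$ responses $x_1,\dots,x_d$ for each candidate item, such as click rate, like rate and watch time. It then sorts the candidates by a score with a **strategic parameter** $\beta$. Two common scores are
$$\sum_j\beta_jx_j\quad\text{(weighted sum)}\qquad\text{and}\qquad\prod_jx_j^{\beta_j}\quad\text{(power score)}.$$
Averaging the responses over all requests gives a vector $\mu(\beta)$ of business metrics.

Ding et al. [1] proposed drawing a fresh $\beta$ for each request, and designed the algorithm PASTO to learn its distribution. They treat $\mu$ as a black box. A mixture then reaches the convex hull of the vectors $\mu(\beta)$, and nothing limits its advantage. In a recommender, however, $\mu$ comes from sorting. This raises a question that the black-box view cannot express: *for a given score, how much can randomizing its parameter gain?*

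We measure the gain by the least factor $\gamma$ such that every mixture is matched, in all metrics and up to the factor $\gamma$, by a single parameter. Our contributions are the following.

- We find the exact worst-case gain of the power score for up to $1/\theta_R$ metrics. This covers two metrics at every range, three metrics when $R\ge9$, and every $d\le\ln R$. The main step is a sharp reverse Hölder inequality for $d$ functions that is uniform in the exponents.
- For more metrics, we determine the worst-case gain within 2%. We characterize when it attains its dimension-free limit, and find how fast it typically approaches that limit.
- For every score $\sum_j\beta_j\phi(x_j)$, we give an exact formula for the worst-case gain over all $d$.

Section 2 reviews earlier work. Section 3 sets up the model, and Section 4 constructs the single parameter that competes with a mixture. Section 5 states the theorems, and Section 6 works out two case studies. The remaining proofs are in the appendix.

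## 2 Related Work

The closest work is [1]. It shows that mixtures are never worse than single parameters and gives an example of strict improvement. It also reports gains in simulations with a two-metric power score and in production. Personalized distributions over parameters were later studied in [2]. In classification, mixtures reach the ROC convex hull [3], and stochastic classifiers can be derandomized by hashing [4], which leaves the original model family. Singh, Kash and Ohannessian [5] show that scoring, even when randomized, can miss achievable utility–fairness trade-offs. We know of no earlier sharp bound on the gain from mixing within a nonlinear score family.

The weighted sum is well understood. Its optimality follows from Lagrangian duality, as used in recommendation by [6], and the removal of randomization in atomless problems goes back to [7]. We claim no novelty for the fact that it has no gain. Myerson's characterization of utilitarian choice [8] is close in spirit to the converse. The price of fairness [9] compares product and sum objectives at fixed weights on one convex feasible set. Here the weights are tuned and the outcomes are averaged over requests.

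Sharp reverse Hölder inequalities for two functions are classical [10, 11], and our constant for $d=2$ is that of Pólya and Szegő. The dimension-free bound is a direct consequence of Specht's reverse inequality between the arithmetic and geometric means [12]. We have not found the exponent-uniform constant for $d\ge3$, or its connection with matrix games, in the literature. Choosing weights by a fixed point follows an idea of Negishi [13].

## 3 Why the Gain Depends on the Score

### 3.1 Request-Level View of the Tuning Problem

Fix $d\ge2$ and $R>1$. A request consists of $n$ candidates with prediction vectors in $[1,R]^d$. The lower limit $1$ is a choice of units for each metric. A **population** is a distribution over requests, together with position weights $w_1\ge\dots\ge w_n\ge0$ that sum to one.

Let $\Delta$ be the probability simplex in $\mathbb R^d$. A parameter $\beta\in\Delta$ ranks the candidates by
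$$\operatorname{score}_\beta(x)=\sum_j\beta_j\phi(x_j),$$
where $\phi$ is continuous and strictly increasing. We normalize $\phi(1)=0$ and $\phi(R)=1$, and write $\psi=\phi^{-1}$. Both maps act coordinatewise on vectors. An affine $\phi$ gives the weighted sum, and $\phi=\log_R$ gives the ranking of the power score.

**Assumption 1.**

- *Exact predictions.* Given the request, an item $x$ in position $i$ contributes $w_ix$ to the expected metrics.
- *No ties.* For each $\beta\in\Delta$, the candidates' scores are almost surely distinct.

The second condition holds whenever the predictions have a joint density. Together, the conditions exclude gains caused by prediction error or by tie-breaking.

Draw a request and an independent position with law $w$. Let $X^\beta$ be the item that $\beta$ places there, so that $\mu(\beta)=\mathbb EX^\beta$. For every continuous $h$, the map $\beta\mapsto\mathbb Eh(X^\beta)$ is continuous, by the absence of ties and dominated convergence.

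### 3.2 The Gain of the Probabilistic Solution

A distribution $\pi$ on $\Delta$ achieves $\mu(\pi)=\int\mu(\beta)\,d\pi(\beta)$. The **gain** of a population is
$$\gamma=\sup_\pi\ \min_{\beta\in\Delta}\ \max_j\ \frac{\mu_j(\pi)}{\mu_j(\beta)}\ \ge1 .$$
It is the least number such that
$$\sup_\pi f(\mu(\pi))\le\sup_\beta f(\gamma\,\mu(\beta))$$
for all coordinatewise nondecreasing objectives $f$, which include those of [1]. To see that no smaller number works, take the concave objective $f(x)=\min_jx_j/\mu_j(\pi)$.

Let $\Gamma_d(\phi)$ be the supremum of $\gamma$ over all $n$ and all populations satisfying Assumption 1. For the power score we write $\Gamma_d$.

**An Illustrating Example.** Each request shows one of the items $(100,1)$, $(1,100)$ and $(11,11)$, perturbed by tiny noise that treats the two metrics symmetrically. Under the power score, the first item never wins when $\beta_1\le\frac12$, and the second never wins when $\beta_1\ge\frac12$. Every single parameter therefore leaves one metric at about $11$ or below. An even mixture of $(1,0)$ and $(0,1)$ gives about $50.5$ in both. Under the weighted sum, the single parameter $(\frac12,\frac12)$ already does this.

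## 4 How to Match a Mixture with One Parameter

We compete with an arbitrary ranking policy, which may be randomized and may depend on the request. Let $Y$ be the item it places at the random position, and put $y=\mathbb EY$. By the rearrangement inequality, every nondecreasing $h$ satisfies
$$\mathbb Eh(\operatorname{score}_\beta(X^\beta))\ge\mathbb Eh(\operatorname{score}_\beta(Y)).\tag{1}$$

### 4.1 Balanced Weights

**Observation 1.** *For every continuous $u:\Delta\to\mathbb R^d$, some $\beta\in\Delta$ satisfies $\min_ju_j(\beta)=\langle\beta,u(\beta)\rangle$.*

Indeed, let $\beta$ be a Brouwer fixed point of $\beta\mapsto\operatorname{proj}_\Delta(\beta-u(\beta))$. The optimality condition for the projection gives $\langle u(\beta),\beta'-\beta\rangle\ge0$ for all $\beta'\in\Delta$.

### 4.2 Two Upper Bounds

First take $u(\beta)=\mathbb E\phi(X^\beta)-\mathbb E\phi(Y)$. By (1) and Observation 1, some $\beta$ has $\mathbb E\phi(X_j^\beta)\ge\mathbb E\phi(Y_j)$ for every $j$. Hence $\mu(\beta)\ge y/\tau(\phi)$, where
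$$\tau(\phi)=\sup\left\{\frac{\mathbb E\psi(U)}{\mathbb E\psi(V)}:\ U,V\text{ random in }[0,1],\ \mathbb EU\le\mathbb EV\right\}.\tag{2}$$

For the power score, take $u_j(\beta)=\ln(\mu_j(\beta)/y_j)$ instead. Observation 1, Hölder's inequality and (1) give a $\beta$ with
$$\min_j\frac{\mu_j(\beta)}{y_j}=\frac{\prod_j(\mathbb EX_j^\beta)^{\beta_j}}{\prod_jy_j^{\beta_j}}\ge\frac{\mathbb E\prod_j(X_j^\beta)^{\beta_j}}{\prod_jy_j^{\beta_j}}\ge\frac{\mathbb E\prod_jY_j^{\beta_j}}{\prod_j(\mathbb EY_j)^{\beta_j}}.$$
Therefore
$$\Gamma_d\le H_d:=\sup_{\beta,Y}\frac{\prod_j(\mathbb EY_j)^{\beta_j}}{\mathbb E\prod_jY_j^{\beta_j}},\tag{3}$$
where $\beta\in\Delta$ and $Y$ is any random vector in $[1,R]^d$. The fixed point can lie anywhere in $\Delta$, so we must bound this ratio for all exponents at once.

## 5 Theoretical Analysis

Define
$$g(\theta)=\frac{1+(R-1)\theta}{R^\theta},\qquad\theta_R=\frac1{\ln R}-\frac1{R-1},\qquad S=g(\theta_R).$$
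The number $S$ is Specht's ratio, which is asymptotic to $R/(e\ln R)$. The map $R\mapsto\theta_R$ has negative derivative and sends $(1,\infty)$ onto $(0,\frac12)$. Substitution gives
$$g(\theta)=S\,(1+t)e^{-t},\qquad t=(\theta-\theta_R)\ln R.\tag{4}$$
Thus $g$ increases up to $\theta_R$ and decreases afterwards.

### 5.1 Few Metrics

**Theorem 1 (Exact gain of the power score).** *If $d\le1/\theta_R$, then*
$$\Gamma_d=H_d=\frac{R+d-1}{d\,R^{1/d}}.$$
*This value is approached by populations with i.i.d. candidates, using the uniform mixture of the $d$ rankers that each sort by one metric.*

In particular, $\Gamma_2=(R+1)/(2\sqrt R)$ for every $R$. For $R=100$, the values for $d=2,3,4$ are about $5.05$, $7.33$ and $8.14$, while $S\approx8.29$.

The upper bound holds against every policy. So in this regime, personalizing the parameter has the same worst-case gain as merely randomizing it.

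### 5.2 Many Metrics

Let $\mathcal V_d$ be the finite set of game values $\max_\pi\min_j\sum_i\pi_iM_{ij}$. Here $M$ ranges over zero-one matrices with $d$ columns, and $\pi$ over distributions on the rows. Duplicating a column shows that $\mathcal V_d\subseteq\mathcal V_{d+1}$. Put $\delta_d=\operatorname{dist}(\theta_R,\mathcal V_d)$.

**Theorem 2 (Saturation at Specht's ratio).**

1. *If $d>1/\theta_R$, then $0.98\,S\le\Gamma_d\le S$.*
2. *There are $c,C>0$, depending only on $R$, such that for all $d\ge2$,*
$$c\,8^{-d}\delta_d^3\le\ln(S/\Gamma_d)\le C\delta_d^2.$$
*In particular, $\Gamma_d=S$ if and only if $\theta_R\in\mathcal V_d$.*
3. *For almost every $R$, we have $S-\Gamma_d=\exp(-d^{1+o(1)})$ as $d\to\infty$.*

Theorem 1 might suggest that $\Gamma_d$ is always the largest ratio of arithmetic to geometric mean among at most $d$ numbers in $[1,R]$. That ratio is $\max_{k\le m\le d}g(k/m)$. The suggestion is false: Appendix C shows that $\frac25\in\mathcal V_4$, so four metrics attain $S$ when $\theta_R=\frac25$.

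### 5.3 General Scores

**Theorem 3 (Exact dimension-free gain).** *For every continuous, strictly increasing $\phi$,*
$$\sup_d\Gamma_d(\phi)=\tau(\phi).$$
*If $\phi$ is concave, this equals $\max_{\theta\in[0,1]}(1+(R-1)\theta)/\psi(\theta)$. For each $d\ge2$, we have $\Gamma_d(\phi)=1$ if and only if $\phi$ is affine.*

The upper bounds tolerate prediction error. Suppose that each true expected response lies between $c_jx_j$ and $\kappa c_jx_j$, for constants $c_j>0$. The same inequalities then hold for the averages under every policy, so all upper bounds grow by at most the factor $\kappa$. For a weighted sum without ties, a gain of $\gamma$ therefore certifies $\kappa\ge\gamma$.

## 6 Two Case Studies

**Log-normal predictions.** Large gains also occur in simple populations. Drop the range restriction and let the predictions be i.i.d. $e^{\sigma Z}$, with $Z$ standard normal. Show the top of $n$ items under the power score.

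Let $M_n$ be the maximum of $n$ independent standard normals. Put $m_n=\mathbb EM_n\sim\sqrt{2\ln n}$ and $b=\beta/\|\beta\|_2$. Splitting each Gaussian vector along $b$ and its orthogonal complement gives
$$\mu_j(\beta)=e^{\sigma^2(1-b_j^2)/2}\,\mathbb Ee^{\sigma b_jM_n}.$$
By Jensen's inequality and Gaussian concentration, $0\le\ln\mu_j(\beta)-\sigma b_jm_n\le\sigma^2/2$.

Every $\beta$ has some $b_j\le d^{-1/2}$, and the uniform $\beta$ has equality for all $j$. The uniform mixture of single-metric rankers gives at least $e^{\sigma m_n}/d$ in each metric, and no mixture exceeds $e^{\sigma m_n+\sigma^2/2}$. Hence
$$\ln\gamma=(1-d^{-1/2})\,\sigma m_n+O(\sigma^2+\ln d).$$
The gain is unbounded as the candidate pool grows.

**Guardrails that cannot move.** Our definition relaxes all metrics by the same factor. If a guardrail must be kept exactly, the lift in the primary metric can approach the trivial bound $R$, even for $d=2$.

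Take $R$ large, $p=R^{-1/2}$ and $\eta>0$ small. Each request shows one of two items. With probability $1-p$, these are $(R,1)$ and $(1,1+\eta)$. Otherwise, they are $(2,R-\frac{\eta R}{2\ln R})$ and $(1,R)$. Add much smaller noise to remove ties. Under the power score, the two request types switch to their second item when $\beta_1/\beta_2$ falls below approximately $\eta/\ln R$ and $\eta/(2\ln2\,\ln R)$, respectively.

Require $\mu_2\ge\mu_2((1,0))+\eta$. The first type supplies an increase of only $(1-p)\eta$, so a feasible $\beta$ must switch some requests of the second type. It then switches all of the first type, giving $\mu_1\le1+p$ up to the noise. In contrast, putting mass $2\ln R/\sqrt R$ on $(0,1)$ and the rest on $(1,0)$ is feasible. This mixture gives $\mu_1=(1-o(1))R$ as $R\to\infty$.

## 7 Conclusion

With exact predictions and no ties, randomizing the parameter of an additive score can help precisely when the score is nonlinear. We determined the worst-case size of this effect. For $d>1/\theta_R$, our value of $\Gamma_d$ is exact when $\theta_R\in\mathcal V_d$ and within 2% otherwise. A general formula in that range remains open. We ran no experiments, and we do not claim to identify how much of the lift measured in [1] is due to nonlinearity.

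## Appendix A: Technical Lemmas

Distances are in the maximum norm. We use two standard facts about convex sets.

- Every compact convex subset of the unit cube can be approximated in Hausdorff distance by strictly convex bodies inside the open cube.
- Every point of a strictly convex body is coordinatewise dominated by the unique maximizer of $\langle\beta,\cdot\rangle$, for some $\beta\in\Delta$.

For the second fact, let $z$ maximize the coordinate sum among the dominating points, and separate the body from $z+(0,\infty)^d$.

**Lemma 4.** *Let $E\subseteq[0,1]^d$ be compact and nonempty, and let $E_\beta$ be the set of maximizers of $\langle\beta,\cdot\rangle$ on $E$. Suppose that:*

- *(a) For every $\beta\in\Delta$, each point of $\operatorname{conv}\psi(E_\beta)$ has a coordinate at most $\lambda_-$.*
- *(b) There are finitely many $\beta^i$ with $E_{\beta^i}=\{z^i\}$, and a distribution $\pi$ with $\sum_i\pi_i\psi(z^i)\ge\lambda_+\mathbf 1$.*

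*Then $\Gamma_d(\phi)\ge\lambda_+/\lambda_-$, and populations with i.i.d. candidates suffice.*

*Proof.* In population $\nu$, draw the vectors $\phi(x)$ independently and uniformly from the points of the cube within $1/\nu$ of $E$. Use enough candidates that, with probability at least $1-1/\nu$, each point of $E$ is within $2/\nu$ of one of these vectors. Show only the top item. Ties have probability zero.

If $\beta_\nu\to\beta$, compactness shows that the distance from $\phi(X^{\beta_\nu})$ to $E_\beta$ tends to zero in probability. Every limit point of $\mu^{(\nu)}(\beta_\nu)$ therefore lies in $\operatorname{conv}\psi(E_\beta)$.

Apply this along convergent subsequences of maximizers of $\min_j\mu_j^{(\nu)}$. By (a),
$$\limsup_\nu\max_\beta\min_j\mu_j^{(\nu)}(\beta)\le\lambda_-.$$
Apply it also to the constant sequences $\beta^i$. By (b), $\lim_\nu\mu^{(\nu)}(\pi)\ge\lambda_+\mathbf 1$. ∎

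**Lemma 5.** *For every $v\in\mathcal V_d$, we have $\Gamma_d\ge g(v)$.*

*Proof.* Let $M$ have value $v$ and optimal row strategy $\pi$. Every point in the convex hull of its rows has a coordinate at most $v$. Let $E$ be a strictly convex body in the cube within distance $\varepsilon$ of this hull.

Each $E_\beta$ is a singleton, so (a) holds with $\lambda_-=R^{v+\varepsilon}$. For each row $M_i$, some $\beta^i$ has maximizer $z^i\ge M_i-\varepsilon\mathbf 1$. Thus (b) holds with $\lambda_+=R^{-\varepsilon}(1+(R-1)v)$. Let $\varepsilon\to0$. ∎

**Lemma 6.** *Suppose $d\le1/\theta_R$. Put*
$$r=R^{1/d},\quad\bar y=1+\frac{R-1}d,\quad b(a)=\frac{r^a-1}{r-1},\quad\rho=b'(1),\quad\ell(a)=1+\rho(a-1).$$
*Then, for all $a\in[0,d]$ and $z>0$,*
$$a\ln z\le b(a)\Big(z-\frac1{\bar y}\Big)-\Big(1-\frac1{\bar y}\Big)\ell(a).$$

*Proof.* The claim is the sum of the inequalities
$$a\ln z-b(a)z+\ell(a)\le-(\rho-1)(a-1)^2,\tag{5}$$
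$$\frac{b(a)-\ell(a)}{\bar y}\le(\rho-1)(a-1)^2.\tag{6}$$

At $a=0$, (5) is an equality. For $a>0$, the function
$$\frac{b(a)}a=\frac{\ln r}{r-1}\int_0^1r^{as}\,ds$$
is log-convex. At $a=1$, its logarithm has value $0$ and slope $\rho-1$. Hence $\ln(b(a)/a)\ge(\rho-1)(a-1)$. Maximizing the left side of (5) over $z$ gives
$$-a\ln\frac{b(a)}a+\ell(a)-a\le-a(\rho-1)(a-1)+(\rho-1)(a-1),$$
which proves (5).

Taylor's formula gives $b(a)-\ell(a)=(a-1)^2I(a)$, where
$$I(a)=b''(1)\int_0^1(1-s)\,r^{s(a-1)}\,ds .$$
The function $I$ is positive and increasing, and $I(0)=b(0)-\ell(0)=\rho-1$. The weight $(1-s)r^{-s}$ decreases in $s$, while $R^s$ increases. Chebyshev's integral inequality therefore yields
$$\frac{I(d)}{I(0)}=\frac{\int_0^1(1-s)r^{-s}R^s\,ds}{\int_0^1(1-s)r^{-s}\,ds}\le\int_0^1R^s\,ds=1+(R-1)\theta_R\le\bar y.$$
This proves (6). ∎

## Appendix B: Proof of Theorem 1

We start with a reduction that holds for every $d$. In (3), round $Y$ randomly to a vertex of $[1,R]^d$, preserving its conditional mean. The numerator is unchanged. The denominator does not increase, because the weighted geometric mean is concave. So we may assume that $Y_j=R$ on a random set $A\subseteq\{1,\dots,d\}$, and $Y_j=1$ elsewhere. By compactness, the supremum $H_d$ is attained.

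Write $q_j=\Pr(j\in A)$, $y_j=1+(R-1)q_j$ and $\beta(A)=\sum_{j\in A}\beta_j$. Put
$$N=\prod_jy_j^{\beta_j},\qquad D=\mathbb ER^{\beta(A)},\qquad\bar q=\sum_j\beta_jq_j=\mathbb E\beta(A).$$
Jensen's inequality gives
$$N\le1+(R-1)\bar q,\qquad D\ge R^{\bar q},\qquad\text{so}\qquad N/D\le g(\bar q)\le S.\tag{7}$$

Now assume $d\le1/\theta_R$ and use the notation of Lemma 6. We show that $N/D\le\bar y/r=g(1/d)$.

*Case 1: $\bar q\ge1/d$.* The function $g$ decreases on $[1/d,1]$, so (7) suffices.

*Case 2: $\bar q<1/d$ and $D\ge r$.* Here $N\le\bar y$ by (7), which suffices.

*Case 3: $D<r$.* Put $c_j=R^{\beta_j}-1$ and $\lambda=r/D>1$. The function $t\mapsto R^t-1$ is superadditive on $[0,\infty)$, so
$$\sum_jc_jq_j\le D-1,\qquad\sum_jc_j\le R-1.$$
It follows that
$$\sum_jc_j(\lambda y_j-1)=\lambda(R-1)\sum_jc_jq_j+(\lambda-1)\sum_jc_j\le(R-1)(r-1).$$
Set $a_j=d\beta_j$ and $z_j=\lambda y_j/\bar y$. Dividing by $(r-1)\bar y$ gives
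$$\sum_jb(a_j)\Big(z_j-\frac1{\bar y}\Big)\le d\Big(1-\frac1{\bar y}\Big).$$
Since $\sum_j\ell(a_j)=d$, summing Lemma 6 over $j$ gives $\sum_ja_j\ln z_j\le0$. This says that $\lambda N\le\bar y$, which is $N/D\le\bar y/r$.

Thus $\Gamma_d\le H_d\le g(1/d)$. The identity matrix has value $1/d$, so Lemma 5 gives equality. For this matrix, the proof of Lemma 5 works with $\beta^i$ the $i$-th unit vector and $\pi$ uniform. ∎

## Appendix C: Proof of Theorem 2

**Part 1.** The upper bound follows from (3) and (7). Let $m=\lfloor1/\theta_R\rfloor\ge2$. Then $m+1\le d$, so both $1/m$ and $1/(m+1)$ belong to $\mathcal V_d$. For the one nearer to $\theta_R$, the number $t$ in (4) satisfies
$$|t|\le\frac{\ln R}{2m(m+1)}.$$
If $m\ge3$, then $\ln R<1/\theta_R<m+1$ gives $|t|\le\frac16$. If $m=2$, then $\theta_R>\frac13>\theta_{e^{9/4}}$, so $\ln R<\frac94$ and $|t|\le\frac3{16}$. Finally, $(1+t)e^{-t}\ge0.98$ for $|t|\le\frac3{16}$. Apply Lemma 5.

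**Part 2.** The function $\ln g$ is smooth on $[0,1]$ and has its maximum at $\theta_R$. Lemma 5 therefore gives the upper bound.

For the lower bound, take $\beta$ and $A$ attaining $H_d$. Put $\varepsilon=\ln(S/H_d)\le\ln(S/\Gamma_d)$. Then
$$\varepsilon=\ln\frac S{g(\bar q)}+\Big[\ln(1+(R-1)\bar q)-\sum_j\beta_j\ln y_j\Big]+\ln\mathbb ER^{\beta(A)-\bar q}.$$
The function $\ln(1+(R-1)t)$ is strongly concave on $[0,1]$, and $R^t$ is strongly convex on $[-1,1]$. The three terms are therefore at least positive constant multiples of
$$(\bar q-\theta_R)^2,\qquad\sum_j\beta_j(q_j-\bar q)^2,\qquad\operatorname{Var}\beta(A),$$
respectively. So, for some $C_1$ depending only on $R$,
$$\sum_j\beta_j(q_j-\theta_R)^2\le C_1\varepsilon,\qquad\mathbb E(\beta(A)-\theta_R)^2\le C_1\varepsilon.\tag{8}$$

Let $\eta>0$ satisfy $\eta^3\ge C_1\varepsilon$. We claim that $\delta_d\le2^{d+1}\eta$. This is trivial unless $2^d\eta<\frac12$, so assume that inequality.

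Keep the indices $j$ with $\beta_j\ge\eta$, and the sets $B$ with $\Pr(A=B)\ge\eta$. The discarded masses are at most $d\eta$ and $2^d\eta$, so both collections are nonempty. By (8), the kept indices satisfy $|q_j-\theta_R|\le\eta$, and the kept sets satisfy $|\beta(B)-\theta_R|\le\eta$.

Consider the game with entries $\mathbf 1[j\in B]$ on the kept sets and indices. Conditioning a distribution moves it in total variation by the discarded mass. Hence the conditioned law of $A$ guarantees the row player at least $\theta_R-\eta-2^d\eta$. Likewise, the conditioned $\beta$ holds that player to at most $\theta_R+\eta+d\eta$. The value belongs to $\mathcal V_d$, which proves the claim.

Letting $\eta^3$ decrease to $C_1\varepsilon$ gives $\delta_d^3\le8^{d+1}C_1\varepsilon$.

**Part 3.** By Part 2, it suffices to show that $\operatorname{dist}(\theta,\mathcal V_d)=\exp(-d^{1+o(1)})$ for almost every $\theta\in(0,1)$. The conclusion transfers to $R$ because $R\mapsto\theta_R$ is a diffeomorphism onto $(0,\frac12)$.

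A game value is a coordinate of a vertex of a linear program with $d+1$ variables and data in $\{0,\pm1\}$. By Cramer's rule, its denominator is at most $(d+1)!$. Hence $|\mathcal V_d|\le((d+1)!+1)^2$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\operatorname{dist}(\theta,\mathcal V_d)\ge d^{-4d}$ for all large $d$.

Conversely, suppose $M$ has value $v\in(0,1)$. The bordered matrices
$$\begin{pmatrix}M&\mathbf 0\\\mathbf 0^\top&1\end{pmatrix},\qquad\begin{pmatrix}M&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}$$
have values $v/(1+v)$ and $1/(2-v)$. Indeed, optimal play within $M$ reduces each to a $2\times2$ game with corner entry $v$.

On the odds $\omega=v/(1-v)$, these operations are $\omega\mapsto\omega/(1+\omega)$ and $\omega\mapsto\omega+1$. They are the moves of the Calkin–Wilf tree [14]. Start from $\frac12\in\mathcal V_2$ and run the subtractive Euclidean algorithm backwards. This shows that a value whose odds have continued fraction $[a_0;a_1,\dots,a_k]$ lies in $\mathcal V_{1+a_0+\dots+a_k}$. For example, $1\mapsto2\mapsto\frac23$ gives $\frac25\in\mathcal V_4$.

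Now expand $\theta/(1-\theta)$ as a continued fraction. The Gauss map is ergodic for the Gauss measure [15], and $a_1^p$ is integrable for $0<p<1$. By Birkhoff's theorem, almost every $\theta$ has $\sum_{i\le k}a_i^p=O(k)$ for all rational $p\in(0,1)$. Since $\sum a_i\le(\sum a_i^p)^{1/p}$, we get $\sum_{i\le k}a_i\le k^{1+o(1)}$.

The $k$-th convergent has error at most $2^{-k}$, and $\omega\mapsto\omega/(1+\omega)$ is 1-Lipschitz. Therefore $\operatorname{dist}(\theta,\mathcal V_d)\le\exp(-d^{1-o(1)})$. ∎

## Appendix D: Proof of Theorem 3

Section 4.2 gives $\Gamma_d(\phi)\le\tau(\phi)$. If $\phi$ is concave, then $\psi$ is convex. With $\theta=\mathbb EU$ in (2), we have $\mathbb E\psi(U)\le1+(R-1)\theta$ and $\mathbb E\psi(V)\ge\psi(\theta)$. A Bernoulli $U$ and a constant $V$ give equality. This proves the stated formula, which equals $1$ for affine $\phi$.

**The bound $\tau(\phi)$ is tight.** Take nearly optimal $U,V$ in (2), perturb them so that $\mathbb EU<\mathbb EV$, and approximate them by empirical distributions. This gives $u\in(0,1)^m$ with distinct entries and $v\in(0,1)^k$, whose means satisfy $\bar u<\bar v$. We can make $m$ arbitrarily large and $B/A$ arbitrarily close to $\tau(\phi)$, where
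$$B=\frac1m\sum_J\psi(u_J),\qquad A=\frac1k\sum_l\psi(v_l).$$
We apply Lemma 4 with $d=mk$, dividing the metrics into $m$ blocks of size $k$.

*Block means.* Let $u^1,\dots,u^m$ be the cyclic shifts of $u$, and let $J_i$ locate the smallest entry of $u^i$. Choose a strictly convex body $K\subset(0,1)^m$ within $\varepsilon$ of their convex hull. Every point of $K$ has mean at most $\bar u+\varepsilon$, which is below $\bar v$ for small $\varepsilon$.

For each $i$, some weight vector $\alpha^i$ has a unique maximizer $s^i\ge u^i-\varepsilon\mathbf 1$ on $K$. The bound on the mean forces $\|s^i-u^i\|\le2m\varepsilon$. So for small $\varepsilon$, the $s^i$ are distinct and $s^i_{J_i}<\bar v$.

*Ordinary points.* Let $\Lambda$ be the tent function with $\Lambda(0)=\Lambda(1)=0$ and peak $\Lambda(\bar v)=1$. Define
$$v(t)=t\mathbf 1+\Lambda(t)(v-\bar v\mathbf 1).$$
This path runs from $\mathbf 0$ through $v$ to $\mathbf 1$. It has mean $t$, and each coordinate strictly increases. For each $s\in K$, include in $E$ all vectors whose $J$-th block is a permutation of $v(s_J)$ for every $J$.

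The best $\beta$-score among the ordinary points with block means $s$ is
$$F_\beta(s)=\sum_J\big(\alpha_Js_J+c_J\Lambda(s_J)\big).$$
Here $\alpha_J$ is the total weight of block $J$, and $c_J$ is the largest inner product of that block of $\beta$ with a permutation of $v-\bar v\mathbf 1$. Averaging over permutations shows that $c_J\ge0$, so $F_\beta$ is concave. It is also strictly increasing in the direction $\mathbf 1$, so it has no maximizer in the interior of $K$. Strict convexity of $K$ then gives a unique maximizer $s(\beta)$, which is continuous in $\beta$.

*Special points.* Form $z^i$ by putting $v(s^i_{J_i})$ in block $J_i$ and the constant $s^i_J$ in every other block $J$. Then add a small $\eta>0$ to all coordinates. Include these $m$ points in $E$.

*Condition (a).* We have $\langle\beta,z^i\rangle\le F_\beta(s^i)+\eta$. Thus $z^i\in E_\beta$ implies $F_\beta(s^i)\ge F_\beta(s(\beta))-\eta$. By compactness and uniqueness, this forces $s(\beta)$ to be arbitrarily close to $s^i$ once $\eta$ is small, uniformly in $\beta$. Hence $E_\beta$ contains at most one special point.

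If $E_\beta$ contains $z^i$, choose $J=J_i$. Otherwise, choose $J$ minimizing $s_J(\beta)$. For small $\eta$, we have $s_J(\beta)<\bar v$ in both cases, and also $v(s^i_{J_i})+\eta\mathbf 1\le v$. So the $J$-th block of every point of $E_\beta$ is dominated by a permutation of $v$. Every point of $\operatorname{conv}\psi(E_\beta)$ therefore has mean at most $A$ on this block. This gives (a) with $\lambda_-=A$.

*Condition (b).* Let $\beta^i$ spread $\alpha^i$ evenly within each block. Then $E_{\beta^i}=\{z^i\}$. Each block equals $J_i$ for exactly one $i$. The uniform mixture thus gives (b) with $\lambda_+=B-R/m-o(1)$, as $\varepsilon,\eta\to0$.

Lemma 4 now yields $\sup_d\Gamma_d(\phi)\ge\tau(\phi)$.

**Every non-affine score gains in every dimension.** If $\phi$ is not affine, continuity gives $1<a<b<R$ with
$$c:=\psi\Big(\frac{\phi(a)+\phi(b)}2\Big)\ne\frac{a+b}2.$$
First let $d=2$, and take $c'$ close to $c$. Half of the requests show one of $(a,b)$ and $(c',c')$. The other half show one of $(b,a)$ and $(c',c')$. The even mixture of the two single-metric rankers gives $(a+b+2c')/4$ in both metrics.

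By symmetry, it suffices to consider $\beta_1\le\frac12$. Then
$$\operatorname{score}_\beta(a,b)\ge\phi(c)\ge\operatorname{score}_\beta(b,a).$$

- If $c<(a+b)/2$, choose $c'>c$. The item $(b,a)$ is never shown, so $\mu_1(\beta)\le c'$.
- If $c>(a+b)/2$, choose $c'<c$. The first type always shows $(a,b)$, so $\mu_1(\beta)\le(a+b)/2$.

Both bounds are strictly below $(a+b+2c')/4$. The score comparisons have a uniform positive margin, so they survive small noise that removes ties. For $d>2$, duplicate the second coordinate before adding the noise. Hence $\Gamma_d(\phi)>1$. ∎
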